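# The equation of state governs the size transfer of local neural samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural samplers for liquids and glasses are trained in small periodic cells and, because their networks are local, are then applied to larger ones. Here, we show that particle conservation limits this size transfer, and we determine the limit. Consider any sampler that starts from uniformly placed particles and senses and moves them over a distance $R$ in $d$ dimensions. At any temperature, if the target is less compressible than an ideal gas, the free energy error per volume is at least of order $R^{-d}$. For bounded local drifts, the path-weight estimator of ATLAS consequently needs exponentially many trajectories in the number of particles, however well the network is trained. For strongly mixing fluids, the optimal error has exact order $R^{-d(m-1)}$, where $m$ is the first order at which the equations of state of prior and target differ. Matching the compressibility of the prior therefore at least doubles the exponent, and explicit priors reach every polynomial rate.

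## Introduction

Boltzmann generators replace long simulations by a learned transport from a simple prior, followed by importance reweighting [1]. Their use for materials depends on size transfer, in which a local network is trained on a small cell and evaluated on a large one [2,3]. The ATLAS sampler of Cheng et al. [2] follows this route for glasses. It transports uniformly distributed particles with a graph neural network, and a model trained on 64 particles gives free energies within about 3% for up to 256. Its authors leave substantially larger systems as an open issue. The underlying question is how accurate a local sampler can be in a large system, and what decides this.

Existing theory suggests that the correlation length decides. Lattice Gibbs states with suitable mixing properties can be prepared by operations of logarithmic range [4], and diffusion models with a finite Markov length admit denoisers with logarithmic receptive fields [5]. These operations conserve nothing, whereas a particle sampler only moves the particles it is given. Conservation has been studied in the theory of hyperuniform point processes [6,7]. In the work closest to this one, Klatt, Last, Lotz and Yogeshwaran [7] prove that sufficiently mixing transports preserve the asymptotic number variance. That invariance concerns a single wavevector of an infinite system. It gives no rate for the free energy error, and it does not say whether the variance is the only obstruction.

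In this work, we give a quantitative theory. We first prove a lower bound that needs no mixing of the target, so it applies at low temperature, to mixtures and to many-body potentials. We then prove matching upper and lower bounds for strongly mixing fluids. They show that every derivative of the pressure is an obstruction, and that there are no others at any polynomial order. The construction adds particle reservoirs to the patching scheme of Brandão and Kastoryano [4]. Its analysis uses ideas from Yau's relative entropy method [8] and from the local limit theorem of Dobrushin and Tirozzi [9]. The role of the first unmatched cumulant parallels the entropic central limit theorem for independent sums [10].

## Results

### Overview of the setting

We work on the torus $\mathbb T_L=(\mathbb R/L\mathbb Z)^d$ with the maximum norm, and measure energy in units of $k_{\mathrm B}T$. The target $\pi=e^{-U}/Z$ is the canonical ensemble of a finite-range energy $U$, with $\lfloor\rho_sL^d\rfloor$ particles of species $s$ and $N$ particles in total.

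A **sampler of range $R$** draws a configuration from a prior, gives each particle an independent random seed, and moves each particle by at most $R$. The displacement may be any measurable function of the positions, species and seeds of that particle and of those starting within distance $R$ of it.

If $\nu$ is the output law, then $\mathrm{KL}(\nu\|\pi)$ is the excess of its variational free energy over the true free energy. The best achievable error per volume is

$$
\mathcal E(R)=\liminf_{L\to\infty}\ \inf_{\text{samplers of range }R}\ L^{-d}\,\mathrm{KL}(\nu\|\pi).
$$

To avoid rounding, $R$ is an integer and $L$ runs through the factorials in this limit.

### An obstruction at any temperature

Let $\chi$ be the compressibility of the target divided by that of an ideal gas. For dense liquids it is typically a few percent [11]. Its definition and the thermodynamic hypothesis (T), which asks only for existence of the pressure and equivalence of ensembles, are given in Methods.

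**Theorem 1.** *Assume (T) and $\chi<1$. There are $c=c(d,\chi)>0$ and $R_0$ with the following property. For every $R\ge R_0$ and all sufficiently large $L$, there is an event $E$ such that every sampler of range $R$ with uniform prior satisfies*

$$
\pi(E)\le e^{-c(L/R)^d},\qquad \nu(E)\ge 1-e^{-c(L/R)^d}.
$$

*In particular, $\mathcal E(R)\ge cR^{-d}$.*

Gaussian noise has unbounded range, but this does not change the conclusion. Consider $K$ Euler–Maruyama steps from the uniform prior,

$$
x_i^{k+1}=x_i^k+v_k(x^k)_i+\sigma_k\omega_{i,k},\tag{1}
$$

with independent standard Gaussian vectors $\omega_{i,k}$. Suppose that the drifts are bounded, translation invariant and determined by the particles within distance $r$. The centre-of-mass motion may be projected out.

**Corollary 1.** *Assume (T) and $\chi<1$. Let the output $x$ of (1) carry a weight $w\ge0$ with $\mathbb E[w\mathbf 1_A(x)]=Z\pi(A)$ for every translation-invariant event $A$. There is $c>0$ such that, for large $L$, the average $\widehat Z$ of at most $e^{cN}$ copies of $w$ satisfies*

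$$
\mathbb P\big(\log\widehat Z\le\log Z-cN\big)\ge1-2e^{-cN}.
$$

*The constant depends on the sampler only through $K$, $r$ and the bounds on drift and noise.*

This covers the exact forward–backward path weights of ATLAS [2, Algorithm 2] with bounded drift. Reweighting removes the bias of such a model only at exponential cost in $N$.

### The exact rate of size transfer

We next consider one species and a **regular fluid**. This means a soft-core system that is completely analytic in the sense of Dobrushin and Shlosman [12] (Methods).

The prior may be another regular fluid, as in flows between temperatures [13]. It may also be a **cell prior**. A cell prior draws independent particle counts with law $q$ in cubes of side $a$, places the particles uniformly in their cubes, and conditions on the total $N$. The uniform prior is the case of Poisson $q$.

For a fluid with pressure $p$ and chemical potential $\mu$, and for a cell prior, define the **equation of state** by

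$$
g(t)=p(\mu+t)-p(\mu)\qquad\text{and}\qquad g(t)=a^{-d}\log\sum_nq(n)e^{tn},
$$

respectively. Its derivatives at zero are the particle-number cumulants per volume, without the constraint on $N$.

**Theorem 2.** *Let the target be a regular fluid, and let the prior be a cell prior or a regular fluid of the same density. Let $m\ge2$ be the order of vanishing of $g_{\rm prior}-g_{\rm target}$ at zero. If $m<\infty$, there are $c,C>0$ such that, for all large $R$,*

$$
cR^{-d(m-1)}\le\mathcal E(R)\le CR^{-d(m-1)}.
$$

*If the equations of state coincide, $\mathcal E(R)$ decays faster than every power of $R$. The upper bounds are attained by rules that do not depend on $L$.*

### Priors that improve the exponent

For the uniform prior and $\chi\ne1$ we have $m=2$, so the exponent in Theorem 1 is optimal. A better exponent requires a different prior.

**Corollary 2.** *For every regular fluid and every $k\ge2$, there is a cell prior with $\mathcal E(R)=O(R^{-kd})$. It is constructed from the $k$ numbers $p'(\mu),\dots,p^{(k)}(\mu)$ alone.*

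Density and compressibility thus suffice for the rate $R^{-2d}$. The density of a cell prior is proportional to $\prod q(n)\,n!$, the product running over its cubes, and its normalization is a one-dimensional convolution. It can therefore replace the uniform density in path weights.

## Discussion

For regular fluids, the equation of state determines whether local particle transport can be accurate beyond all polynomial orders. Conservation is the cause. If particles may be created and removed locally, the same construction has error $O(e^{-cR})$ (Section 3).

Several limitations should be stated. Firstly, the results are asymptotic and do not conflict with the small errors reported in [2] for a few hundred particles. The condition $\chi<1$ at those particular state points is a physical input, which we do not prove. Secondly, the lower bounds do not cover global communication, such as the configuration-wide norms in the churn sampler of [2]. Finally, the upper bound requires strong mixing. Its samplers use a fixed grid and exact sampling in boxes of side comparable to $R$, and we do not claim that an equivariant network can learn them efficiently.

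## Methods

### Ensembles and compressibility

The energy satisfies $U(\emptyset)=0$ and $U(x)\ge-C|x|$. The insertion energy $U(y|x)=U(x\cup\{y\})-U(x)$ is translation invariant, does not depend on $L$, and involves only particles within distance 1 of $y$. The unit of length may be any fixed length exceeding the interaction range.

Let $\Pi$ be the grand canonical ensemble at chemical potentials $\mu=(\mu_s)$, with partition function $\Xi_L(\mu)$. Then $\pi$ is $\Pi$ conditioned on the particle numbers. We assume:

**(T)** The functions $p_L=L^{-d}\log\Xi_L$ converge near $\mu$ to a function $p$, and the conditioning event has $\Pi$-probability $e^{-o(L^d)}$.

Fix species weights $\zeta$ with $\sum_s\rho_s\zeta_s^2=1$, and set

$$
\chi=\limsup_{t\to0}\frac{p(\mu+t\zeta)+p(\mu-t\zeta)-2p(\mu)}{t^2}.
$$

Any $\zeta$ may be used in Theorem 1. For one species and smooth $p$, $\chi=p''/\rho=\rho\kappa_T$, where $\kappa_T$ is the isothermal compressibility. For a mixture of total density $\rho$ with invertible Hessian, the choice $\zeta\propto(\nabla^2p)^{-1}(\rho_s)$ gives $\chi\le\rho\kappa_T$ by Cauchy–Schwarz.

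The condition $\chi<1$ is typical at every temperature. For one species with the superstability bound $U(x)\ge c|x|^2/L^d-C|x|$, we have $p(\mu)\le C(1+\mu^2)$. Convexity gives $p'(A)=O(A)$, and hence $\int_0^Ap''/p'\,d\mu=O(\log A)$. Thus the chemical potentials in $[0,A]$ with $\chi\ge1$ have measure $O(\log A)$.

### Regular fluids

A cell $\square$ is a unit cube of the integer grid. For a union of cells $\Lambda$, a configuration $\xi$ outside it, and a complex function $\tau$ constant on cells, define

$$
\Xi^\xi_\Lambda(\tau)=\sum_{n\ge0}\frac1{n!}\int_{\Lambda^n}e^{\sum_i(\mu+\tau(x_i))-U(x\cup\xi)+U(\xi)}\,dx .
$$

Let $\gamma_\Lambda^\xi$ be the corresponding probability measure at $\tau=0$. A one-species system satisfying (T), with $\rho=p'(\mu)$, is regular if the following hold with constants independent of $L,\Lambda,\xi$.

**(R1)** $-C\le U(y|x)\le C\big(1+\#\{i:|x_i-y|\le1\}\big)$.

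**(R2)** $\Xi_\Lambda^\xi(\tau)\ne0$ for $\|\tau\|_\infty<\varepsilon$. For $\square\subset\Lambda$, the *increment* $\log\Xi^\xi_\Lambda(\tau)-\log\Xi^\xi_{\Lambda\setminus\square}(\tau)$ has modulus at most $C$. It changes by at most $Ce^{-cw}$ when $(\Lambda,\xi,\tau)$ is altered only at distance at least $w$ from $\square$.

By Vitali's theorem, $p_L\to p$ with all derivatives in a complex disc around $\mu$.

For example, a bounded pair potential $\varphi\ge0$ is regular when $e^{\mu+1}C_\varphi<1$, where $C_\varphi=\int(1-e^{-\varphi})$. Here (T) is classical [14]. The Mayer series of an increment consists of the connected graphs with a vertex in $\square$. Penrose's tree-graph inequality [15] bounds its $k$th term by $k^{k-1}e^{k(\mu+\varepsilon)}C_\varphi^{k-1}/k!$. This term decays geometrically and involves only points within distance $k$ of $\square$, which gives (R2).

### Cell priors

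We take $a\in\mathbb N$, and require $q$ to have full support on $\{0,1,\dots\}$, mean $\rho a^d$ and a finite exponential moment. The local limit theorem for independent sums gives:

**(P)** The conditioning event has probability of order $L^{-d/2}$. On any cube of fixed size, as $L\to\infty$, the density of the conditioned prior relative to the unconditioned one is bounded by a constant independent of the cube, and tends pointwise to 1.

### Conventions

We write $N_\Lambda$ for the particle count in $\Lambda$, $\Lambda^{+w}$ for its $w$-neighbourhood, and $\kappa$ for cumulants. Constants $c,C>0$ may change from line to line. In Sections 2–4 they do not depend on the length scale $\ell$, on $L$ or on boundary conditions, and $\eta$ denotes any quantity of size $O(e^{-c\ell})$. We use the entropy inequality

$$
\mathbb E_\nu f\le\mathrm{KL}(\nu\|\sigma)+\log\mathbb E_\sigma e^f.\tag{2}
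$$

# Supplementary Information

## 1. The lower bound at any temperature

### 1.1 A fluctuation inequality

The pressure alone limits the conditional fluctuations of many blocks at once.

**Proposition 1.** *Let the blocks $b\subset\mathbb T_L$ have mutual distances greater than 1. Let $\xi$ be the configuration outside them, and let $X_b$ be the sum of the weights $\zeta_s$ of the particles in $b$. For $t\ne0$ there are numbers $z_b(\xi)$, depending only on $\xi\cap b^{+1}$, such that*

$$
\mathbb E_\Pi\prod_b\cosh\big(t(X_b-z_b)\big)\le\frac{\sqrt{\Xi_L(\mu+t\zeta)\,\Xi_L(\mu-t\zeta)}}{\Xi_L(\mu)}.
$$

*Proof.* Given $\xi$, the blocks are independent, and the law in $b$ depends only on $\xi\cap b^{+1}$. Put $\psi_b^\pm=\log\mathbb E_\Pi[e^{\pm tX_b}|\xi]$ and $z_b=(\psi_b^+-\psi_b^-)/(2t)$. The conditional expectation of the product is then $\exp\frac12\sum_b(\psi_b^++\psi_b^-)$. If $X(\xi)$ is the total weight of $\xi$, then

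$$
\mathbb E_\Pi\exp\Big(\pm tX(\xi)+\sum_b\psi_b^\pm\Big)=\frac{\Xi_L(\mu\pm t\zeta)}{\Xi_L(\mu)}.
$$

Cauchy–Schwarz cancels $X(\xi)$ and gives the claim. ∎

### 1.2 Proof of Theorem 1

Choose $M>5$ with $\theta=(1-5/M)^d>\chi$, and put $\chi_1=(\chi+\theta)/2$. Let $f=\min(\log\cosh,1)$ and let $G$ be a standard Gaussian. Since $\mathbb Ef(\lambda G)=\lambda^2/2+o(\lambda^2)$, we can fix $\lambda>0$ such that

$$
f_0:=\mathbb Ef(\lambda G),\qquad5\alpha:=f_0-\frac{\chi_1\lambda^2}{2\theta}>0.
$$

These choices depend only on $d$ and $\chi$.

Divide the torus into $B=\lfloor L/(MR)\rfloor^d$ equal cubic tiles. In each tile, the *block* is the concentric cube whose side is shorter by 2, and the *core* is the concentric cube of side $(M-5)R$. For $R>2$, each core lies at distance greater than $2R$ from the complement of its block. The core volume $V$ satisfies $L^d=(1+o(1))BV/\theta$. Set $t=\lambda/\sqrt V$ and

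$$
F=\sum_bf\big(t(X_b-z_b)\big),\qquad E=\{F>B(f_0-2\alpha)\}.
$$

**The target.** For large $R$ and then large $L$, Proposition 1 and the definition of $\chi$ give

$$
\log\mathbb E_\Pi e^F\le\tfrac12\chi_1t^2L^d=B(f_0-5\alpha)+o(B).
$$

By Markov's inequality and (T), $\pi(E)\le e^{-2\alpha B}$.

**The sampler.** First replace the prior by independent Poisson processes of intensities $\rho_s$. Condition on all input particles outside the cores, including their seeds. A particle starting within distance $R$ of a core must end in the corresponding block. Every other particle moves without seeing any core. Hence $\xi$ and all $z_b$ are fixed by the conditioning, and $X_b$ is a fixed number plus the total input weight $A_b$ of the core.

The $A_b$ are independent, have variance $V$, and satisfy $t(A_b-\mathbb EA_b)\Rightarrow\lambda G$ as $R\to\infty$. Since $f$ is bounded and Lipschitz,

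$$
\inf_y\mathbb Ef(tA_b-y)\longrightarrow\inf_y\mathbb Ef(\lambda G-y)=f_0.
$$

The last equality holds because $f$ is even and nondecreasing on $[0,\infty)$, and centred intervals maximize Gaussian measure. For large $R$, each of the conditionally independent terms of $F$ therefore has mean at least $f_0-\alpha/2$. Hoeffding's inequality bounds the probability of $F\le B(f_0-\alpha)$ by $e^{-\alpha^2B/2}$.

The uniform prior is the Poisson prior conditioned on an event of polynomially small probability. Thus, for large $L$,

$$
\nu\big(F\le B(f_0-\alpha)\big)\le e^{-\alpha^2B/4}.\tag{3}
$$

This proves both probability bounds. The bound on $\mathcal E(R)$ follows from $\mathrm{KL}(\nu\|\pi)\ge\nu(E)\log(1/\pi(E))-\log2$. ∎

### 1.3 Proof of Corollary 1

First omit the centre-of-mass projection. Let $v$ and $\sigma$ bound the drift and noise coefficients. Take $R\ge\max(R_0,2K(r+2v))$ and $h=R/(4K)$.

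Call a particle *wild* if one of its noise increments exceeds $h$. Particles are wild independently, with probability $\epsilon_R\le2dKe^{-h^2/(2\sigma^2)}$. Define a second run in which wild particles receive no noise.

In the second run, particles move at most $v+h$ per step and information travels at most $r+v+h$ per step. Its range is at most $K(r+2v+2h)\le R$, so it satisfies (3).

Let $\Gamma$ be the set of positions visited by wild particles in either run. By induction on $k$, a particle whose two positions differ at step $k$ has both within distance $k(r+v+h)$ of $\Gamma$. Indeed, a particle that is not wild moves at most $v+h$, and it can begin to differ only within distance $r$ of one that already differs. The two outputs therefore agree outside $\Gamma^{+R}$.

Each term of $F$ lies in $[0,1]$ and depends on one tile. Hence $F$ changes by at most $2^{d+1}(K+1)$ per wild particle. Put $w_0=\alpha B/(2^{d+1}(K+1))$. The probability of at least $w_0$ wild particles is at most $(eN\epsilon_R/w_0)^{w_0}$. Since $N/B=O(R^d)$, we can fix $R$ so that this is at most $e^{-w_0}$. Then $\nu(E^c)$ and $\pi(E)$ are both exponentially small in $N$.

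Let $E'$ consist of the configurations for which at least half of all translates lie in $E$. Both laws are translation invariant, so $\pi(E')\le2\pi(E)$ and $\nu(E'^c)\le2\nu(E^c)$. Choose $c$ so that both are at most $e^{-2cN}$. The centre-of-mass projection only translates the configuration, so it does not affect $E'$.

With probability at least $1-e^{-cN}$, all samples lie in $E'$. In that case $\widehat Z$ equals the average of $w\mathbf 1_{E'}$, whose mean is at most $Ze^{-2cN}$. Markov's inequality completes the proof. ∎

## 2. Estimates on particle counts

For a law $P$ on $\{0,1,\dots\}$, let $\psi_P$ be its log moment generating function and let $P_s(n)=P(n)e^{sn-\psi_P(s)}$. Call $P$ **$V$-regular** if, for fixed constants:

1. $\psi_P$ is analytic with $|\psi_P|\le CV$ in the disc of radius $\varepsilon$;
2. the characteristic functions satisfy $|\widehat P_s(t)|\le e^{-cVt^2}$ for real $|s|<\varepsilon$ and $|t|\le\pi$.

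These conditions imply $\psi_P''(s)\asymp V$ for real $|s|\le\varepsilon/2$. They are preserved by convolution with any law that satisfies condition 1.

**Lemma 1.** *For large $V$, the following laws are $V$-regular:*

- *the count under $\gamma_W^\xi$ for a regular fluid, if $|W|\le CV$ and $W$ contains a cube of volume $cV$;*
- *a sum of $\asymp V$ independent variables with a law between $q/2$ and $2q$.*

*Proof.* Condition 1 follows from (R2) in the first case. In the second, the generating function of a summand is within $1/2$ of 1 on a fixed disc.

A law with masses at least $c$ at both 0 and 1 has characteristic function bounded by $e^{-c't^2}$ on $[-\pi,\pi]$. This gives condition 2 in the second case. In the first, choose $\asymp V$ cubes of side 3 in $W$ at mutual distances greater than 1, and condition on the rest. Their counts become independent. By (R1), each cube has a bounded partition function at chemical potential $\mu+s$. The empty configuration has weight 1, and a single particle in the central cell has weight bounded below. So the masses at 0 and 1 are again bounded below. ∎

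**Lemma 2.** *Let $m\ge2$ and $\delta=V^{1-m/2}$. Let $P,Q$ be $V$-regular, with cumulants of each order below $m$ differing by at most $V^{-m}$. Suppose that*

$$
Q(n)\ge e^{-C(V+n^2/V)}\quad\text{for all }n\ge0.\tag{4}
$$

*For each sufficiently large $C_1$ there is $\lambda>0$ such that $F=\log(P/Q)$ satisfies, for large $V$,*

$$
\log\mathbb E_P\exp\big(\lambda F\,\mathbf 1\{n\le C_1V\}\big)\le C\delta^2.
$$

*Proof.* Put $u=(n-\psi_Q'(0))/\sqrt V$. Under both laws, Chernoff's bound gives

$$
\mathbb P(|u|\ge y)\le Ce^{-c\min(y^2,\,y\sqrt V)}.\tag{5}
$$

For $|u|\le c\sqrt V$ there is a real $s$ with $\psi_Q'(s)=n$ and $|s|\le C|u|/\sqrt V\le\varepsilon/4$. Apply Fourier inversion to $Q_s(n)$ and substitute $t=y/\sqrt V$. The integrand is dominated by $e^{-cy^2}$, and for fixed $y$ it equals $\exp(-\psi_Q''(s)y^2/(2V)+O(V^{-1/2}))$. Hence $Q_s(n)\asymp V^{-1/2}$. Convexity gives $\psi_Q(s)-sn\ge-Cu^2$, so

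$$
Q(n)\ge cV^{-1/2}e^{-Cu^2}.
$$

By (4), this extends to all $n\le C_1V$. Fourier inversion also gives $P(n)\le CV^{-1/2}$. Thus $F\le C(1+u^2)$ for $n\le C_1V$, and (5) shows that, for small $\lambda$,

$$
\mathbb E_P\big[e^{\lambda F};\ n\le C_1V,\ |u|\ge y\big]\le Ce^{-cy^2}.\tag{6}
$$

For $m=2$, take $y=0$.

Now let $m\ge3$ and $\mathcal G=\{|u|\le\log V\}$. The difference $D=\psi_P-\psi_Q$ satisfies $|D(z)|\le C(V|z|^m+V^{-m})$ for $|z|\le\varepsilon/2$. For $|t|\le\varepsilon/4$,

$$
|\widehat P_s(t)-\widehat Q_s(t)|\le|D(s+it)-D(s)|\,e^{-cVt^2},
$$

and for the remaining $t$ both characteristic functions are at most $e^{-cV}$. Integration gives $|P_s(n)-Q_s(n)|\le C\delta(1+|u|)^mV^{-1/2}$. Consequently, on $\mathcal G$,

$$
|F|=\Big|D(s)+\log\frac{P_s(n)}{Q_s(n)}\Big|\le C\delta(1+|u|)^m\le1.
$$

There $e^{\lambda F}\le1+\lambda(1-e^{-F})+CF^2$. We have $\mathbb E_P[1-e^{-F};\mathcal G]\le Q(\mathcal G^c)$ and $\mathbb E_P[F^2;\mathcal G]\le C\delta^2$. By (5) and (6), every term involving $\mathcal G^c$ is $O(e^{-c\log^2V})$. ∎

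**Lemma 3.** *For a regular fluid and any $k\ge2$, there is a cell prior with $\kappa_j(q)=a^dp^{(j)}(\mu)$ for $1\le j\le k$ and $q(n)\ge e^{-C(1+n^2)}$.*

*Proof.* Lemma 1, applied to the whole torus, gives $p''(\mu)>0$. Put $u=(n-\rho a^d)/\sqrt{a^dp''(\mu)}$ and $q^0(n)\propto e^{-u^2/2}$ for $n\ge0$. As $a\to\infty$, the moments of $u$ under $q^0$ tend to those of a standard Gaussian $G$, and so do the prescribed moments. Set

$$
q(n)=q^0(n)\Big(1+\mathbf 1\{|u|\le1\}\sum_{i=0}^kc_iu^i\Big).
$$

Matching the moments of orders $0,\dots,k$ is a linear system for the $c_i$. Its matrix tends to the positive definite matrix $(\mathbb E[G^{i+j};|G|\le1])_{i,j}$, and its right side tends to zero. For large fixed $a$ it has a solution with $q^0/2\le q\le2q^0$. ∎

Corollary 2 follows from Lemma 3 and Theorem 2.

**Lemma 4.** *For either kind of prior, $\mathbb Ee^{cN_\Lambda}\le Ce^{C|\Lambda|}$ for every fixed cube $\Lambda$ and all large $L$.*

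*Proof.* For cell priors use (P). For a fluid, let $Z_n=\frac1{n!}\int e^{-U}$. By (R1) and Jensen's inequality,

$$
Z_{n+1}/Z_n\ge\frac{L^d}{n+1}e^{-C(1+2^dn/L^d)}\ge c\qquad(n<N).
$$

The $k$-point correlation function is therefore at most $e^{Ck}Z_{N-k}/Z_N\le C^k$. Summing factorial moments gives $\mathbb E2^{N_\Lambda}\le e^{C|\Lambda|}$. ∎

## 3. The upper bound in Theorem 2

We use only that the equations of state agree at orders below a finite $m$. This also covers the case in which they coincide. Suppose first that the prior is a cell prior.

### 3.1 Intermediate ensembles

Tile the torus by cubes $b$ of side $\ell\in4a\mathbb N$, and put $V=\ell^d$ and $\delta=V^{1-m/2}$. Group the cubes into $B$ supercubes of side $2\ell$. Colour them periodically with $J=2^d$ colours, one cube of each colour per supercube. Let $A_j$ be the union of the cubes of colours at most $j$. For $b$ of colour $j$, define

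$$
W_b=b^{+\ell/4}\cap A_j,\qquad\Delta_j(t)=\log\Xi^\emptyset_{W_b}(t)-\log\Xi^\emptyset_{W_b\setminus b}(t).
$$

The function $\Delta_j$ depends on neither $b$ nor $L$. Regions $W_b$ of one colour are at least $\ell/2$ apart.

Remove the cells of $b$ one at a time and apply (R2). If $\Lambda\cap b^{+\ell/4}=W_b$ and $\xi$ lies outside $b^{+\ell/4}$, then

$$
\log\Xi^\xi_\Lambda(t)-\log\Xi^\xi_{\Lambda\setminus b}(t)=\Delta_j(t)+\eta\qquad(|t|<\varepsilon).\tag{7}
$$

Build the whole torus in order of colour, sum (7), and let $L\to\infty$. This gives

$$
\sum_j\Delta_j(t)=JVp(\mu+t)+\eta.\tag{8}
$$

Corresponding increments for two colours differ by at most $Ce^{-c\,\mathrm{dist}(\square,b^c)}$. Hence $\Delta_j-\Delta_{j'}=O(V/\ell)$, and (8) gives $\Delta_j(t)=Vp(\mu+t)+O(V/\ell)$. By Cauchy's estimates, these statements also hold for derivatives at zero.

Each supercube carries a *reservoir* of particles that have not yet been placed. Its count at stage $j$ is assigned the following law $r_j$. Let $r_0=q^{*JV/a^d}$, and let $r_J$ be the point mass at zero. For $0<j<J$, let $r_j=q_j^{*(J-j)V/a^d}$, with $q_j$ chosen so that

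$$
\kappa_k(r_j)=\sum_{i>j}\Delta_i^{(k)}(0)\qquad(1\le k<m).\tag{9}
$$

The required moments of $q_j$ differ from those of $q$ by $O(1/\ell)$. They are obtained by changing the masses at $0,\dots,m-1$, since the Vandermonde matrix is invertible. For large $\ell$ we have $q/2\le q_j\le2q$.

By (8) and the agreement of the equations of state, (9) also holds for $j=0$, up to $\eta$.

Let $H_j$ be the product of $\gamma^\emptyset_{A_j}$ and independent reservoir counts with law $r_j$. Then $H_J=\Pi$.

### 3.2 The sampler

Initially, assign each particle to the reservoir of its supercube. At stage $j$, let $\xi$ be the placed configuration outside the regions $W_b$ of colour $j$. Let $n_b$ be the number of particles placed in $W_b$, plus the count in the reservoir of the supercube containing $b$. Keep $Y=(\xi,(n_b))$ fixed, and resample everything else from $H_j(\,\cdot\,|Y)$.

This resampling conserves particles and factorizes into independent operations, one for each $b$. Each reads one reservoir and the configuration in $W_b^{+1}$. To supply the randomness, split each seed into independent components. The first orders the particles, and each operation uses a fresh component from the first particle it acts on. An operation with $n_b=0$ needs no randomness.

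There are $J$ stages, so the sampler has range at most $C_d\ell$.

### 3.3 Propagation of relative entropy

Let $\nu_j$ be the law after stage $j$, and let $D_j=\mathrm{KL}(\nu_j\|H_j)$.

**Proposition 2.** *For large $\ell$ and $L$, $D_j\le CD_{j-1}+CB\delta^2$.*

*Proof.* Given $\xi$, the $n_b$ are independent under $H_{j-1}$ and under $H_j$. Call their laws $P_b^\xi$ and $Q_b^\xi$. The first is $r_{j-1}$ convolved with the count under $\gamma^\xi_{W_b\setminus b}$. The second is $r_j$ convolved with the count under $\gamma^\xi_{W_b}$. Both are $V$-regular by Lemma 1. By (7) and (9), their cumulants of orders below $m$ differ by $\eta$.

The law $Q_b^\xi$ satisfies (4). To see this, leave the reservoir empty, which has probability at least $e^{-CV}$, and spread $n$ particles as evenly as possible over the cells of $b$. By (R1), the energy, the factorials and the normalization cost at most $C(V+n^2/V)$ in the exponent.

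The marginal densities of $\xi$ under $H_{j-1}$ and $H_j$ have a ratio proportional to $\prod_b\Xi^\xi_{W_b\setminus b}(0)/\Xi^\xi_{W_b}(0)$. By (7) and normalization, its logarithm is at most $B\eta$.

Stage $j$ preserves $Y$ and uses the conditional law of $H_j$. The chain rule and data processing therefore give

$$
D_j=\mathrm{KL}(\nu_{j-1}^Y\|H_j^Y)\le D_{j-1}+B\eta+\sum_b\mathbb E_{\nu_{j-1}}F_b,\qquad F_b=\log\frac{P_b^\xi(n_b)}{Q_b^\xi(n_b)}.
$$

We have $F_b\le C(V+n_b^2/V)$, and $n_b$ is at most the number of input particles in $b^{+C\ell}$. By Lemma 4, for large $C_1$ the event $n_b>C_1V$ contributes at most $Ce^{-cV}$ to $\mathbb EF_b$.

For the remaining part, apply (2) with reference $H_{j-1}$. Conditional independence and Lemma 2 give

$$
\lambda\sum_b\mathbb E_{\nu_{j-1}}\big[F_b\mathbf 1\{n_b\le C_1V\}\big]\le D_{j-1}+CB\delta^2.
$$

Combining these estimates proves the proposition. ∎

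By (P), $D_0=O(\log L)$. The output has exactly $N$ particles, so

$$
\mathrm{KL}(\nu\|\pi)\le D_J\le CB\delta^2+o(L^d)\le CL^dV^{1-m}+o(L^d).
$$

Choosing $\ell\asymp R$ with $C_d\ell\le R$ proves the upper bound for cell priors.

If particles may be created and removed, omit the reservoirs and take $Y=\xi$. The same argument gives $D_j\le D_{j-1}+B\eta$, which is the exponential rate stated in the Discussion.

### 3.4 Fluid priors

Choose $q$ by Lemma 3 to match both fluids at orders below $m$. Construct ensembles $H_j'$ for the prior fluid and $H_j$ for the target. Since $H_0'=H_0$, we can run the stages

$$
H_J'\to\dots\to H_0'=H_0\to\dots\to H_J.
$$

A backward stage keeps $Y$ and resamples from $H'_{j-1}(\,\cdot\,|Y)$. The proof of Proposition 2 applies with $P_b^\xi$ and $Q_b^\xi$ interchanged, provided that $P_b^\xi$ satisfies (4). It does: leave $W_b\setminus b$ empty, spread $n$ evenly over the summands of the reservoir, and use $q(n)\ge e^{-C(1+n^2)}$. The initial relative entropy is $o(L^d)$ by (T), so the same bound follows. ∎

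## 4. The lower bound in Theorem 2

Let $m<\infty$, let $\Delta=g^{(m)}_{\rm prior}(0)-p^{(m)}(\mu)\ne0$, and fix any sampler of range $R$. If the prior is a fluid, let $(q,a)$ be a cell prior matching it through order $3m$, as provided by Lemma 3. In either case $\kappa_m(q)=a^dg_{\rm prior}^{(m)}(0)$.

Tile the torus by $B$ cubes $b$ of side $\ell=12aR$, and put $V=\ell^d$ and $\delta=V^{1-m/2}$. In this section,

$$
S_b=b^{+m\ell},\qquad S_b'=b^{+(m+1)\ell},\qquad W_b=b^{+(m+2)\ell}.
$$

Limits are taken first in $L$ and then in $R$. All estimates are uniform over samplers.

### 4.1 Localization

For a law $\sigma$, let $\bar\gamma_b^\sigma$ be the average of $\gamma^\xi_{W_b}$ over exterior configurations $\xi$ drawn from $\sigma$.

**Lemma 5.** *For a regular fluid,*

$$
\sum_b\mathrm{KL}(\sigma|_{W_b}\,\|\,\bar\gamma_b^\sigma)\le C\,\mathrm{KL}(\sigma\|\Pi).
$$

*Moreover, the marginals of the measures $\gamma_{W_b}^\xi$ on $S_b'$ differ from one another by $\eta$ in total variation.*

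*Proof.* Split the cubes into boundedly many classes in which the $W_b$ have mutual distances greater than 1. For one class, condition on the exterior of all its regions. The conditional law of $\Pi$ is a product. The chain rule, superadditivity relative to a product measure, and convexity bound the sum over this class by $\mathrm{KL}(\sigma\|\Pi)$.

The marginal density at a configuration $x$ in $S_b'$ is $e^{\mu|x|-U(x)}\,\Xi^{x\cup\xi}_{W_b\setminus S_b'}/\Xi^\xi_{W_b}$. Divide both partition functions by that of $W_b\setminus(S_b')^{+1}$, which is unaffected by $x$. The logarithm of each ratio is a sum of $O(V)$ increments at distance at least $\ell-1$ from $\xi$. Now apply (R2). ∎

### 4.2 The conserved cumulant

We first find a law $\tilde\nu$, produced from the *unconditioned* cell prior by at most two samplers of range $R$, such that

$$
\frac1B\sum_b\big\|\nu|_{S_b}-\tilde\nu|_{S_b}\big\|_{\rm TV}=o(V^{1-m}).\tag{10}
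$$

The output of a sampler in a region $\Lambda$ is determined by its input in $\Lambda^{+2R}$. For a cell prior, (10) therefore follows from (P).

For a fluid prior, let $\pi'$ and $\Pi'$ be its canonical and grand canonical ensembles. Section 3, with $D_0=0$, turns the unconditioned cell prior into a law $\sigma$ with $\mathrm{KL}(\sigma\|\Pi')\le CL^dV^{-3m}$. Also $\mathrm{KL}(\pi'\|\Pi')=o(L^d)$. Apply Lemma 5 for the prior fluid to both laws. By Pinsker's inequality, the marginals of $\sigma$ and $\pi'$ on $S_b'$ differ on average by $O(V^{(1-3m)/2})$. Feeding $\sigma$ into the given sampler yields (10).

Define the joint cumulant

$$
K_b=\kappa(N_b,N_{S_b},\dots,N_{S_b}),
$$

with $m-1$ copies of $N_{S_b}$. Under $\tilde\nu$, the counts in two families of cubes that do not touch are independent. A joint cumulant of $m$ cube counts thus vanishes unless the cubes form a connected set. By multilinearity and conservation of the total count,

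$$
\sum_bK_b(\tilde\nu)=\kappa_m(N_{\mathbb T_L})=BVg^{(m)}_{\rm prior}(0).\tag{11}
$$

We compare this with the mixture $\bar\gamma_b=\bar\gamma_b^\nu$ for the target. Let $\Psi^\xi(s,t)$ be the log moment generating function of $(N_b,N_{S_b})$ under $\gamma^\xi_{W_b}$. It is a difference of two sums of increments over the cells of $S_b$. By (R2), on a fixed polydisc it is $O(V)$ and lies within $\eta$ of its counterpart $\Psi^\Pi$ under $\Pi$. Averaging $e^{\Psi^\xi}$ shows that the same holds for $\bar\gamma_b$.

Next, $\Psi^\Pi(s,t)-\Psi^\Pi(0,t)$ involves only increments over the cells of $b$. It changes by $\eta$ when $S_b$ is replaced by the whole torus. Cauchy's estimates and translation invariance of $\Pi$ give $K_b(\bar\gamma_b)=Vp_L^{(m)}(\mu)+\eta$. Together with (11),

$$
V^{-m/2}\sum_b\big(K_b(\tilde\nu)-K_b(\bar\gamma_b)\big)=B\delta\,(\Delta+o(1)).\tag{12}
$$

### 4.3 From cumulants to relative entropy

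Take $m$ independent copies of $(N_b,N_{S_b})$, subtract their means under $\bar\gamma_b$, and divide by $\sqrt V$. Call the resulting vector $u\in\mathbb R^{2m}$. Write the cumulant as a sum of products of moments, and evaluate the factors of each product on different copies. This gives a fixed homogeneous polynomial $T$ of degree $m$ with

$$
V^{-m/2}K_b(\sigma)=\mathbb E_{\sigma^{\otimes m}}T(u)\qquad\text{for }\sigma=\tilde\nu,\ \bar\gamma_b.
$$

Let $T_b=T(u)\mathbf 1\{|u|\le C_1\sqrt V\}$. For large $C_1$, this truncation changes both expectations by $O(e^{-cV})$. Under $\tilde\nu$, the reason is that output counts are bounded by input counts in $S_b^{+4R}$. Under $\bar\gamma_b$, the $O(V)$ bound on the log moment generating function gives the tail estimate (5).

Since $|T_b|\le CV^{m/2}$, (10) and (12) give

$$
\sum_b\big(\mathbb E_{\nu^{\otimes m}}T_b-\mathbb E_{\bar\gamma_b^{\otimes m}}T_b\big)=B\delta\,(\Delta+o(1)).\tag{13}
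$$

The truncation also ensures that $\delta|T_b|\le C|u|^2$. By (5) and the inequality $e^y\le1+y+y^2e^{|y|}$, for $|\lambda|$ below a fixed constant,

$$
\log\mathbb E_{\bar\gamma_b^{\otimes m}}e^{\lambda\delta T_b}\le\lambda\delta\,\mathbb E_{\bar\gamma_b^{\otimes m}}T_b+C\lambda^2\delta^2.
$$

Apply (2) to the $m$ copies, sum over $b$, and use (13):

$$
m\sum_b\mathrm{KL}(\nu|_{W_b}\|\bar\gamma_b)\ge B\delta^2\big(\lambda\Delta-C\lambda^2+o(1)\big).
$$

Choose $\lambda$ small, with the sign of $\Delta$. Lemma 5 then gives $\mathrm{KL}(\nu\|\Pi)\ge cB\delta^2=cL^dV^{1-m}$. By (T), $\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\Pi)-o(L^d)$. Since $V\asymp R^d$, this completes the proof of Theorem 2. ∎

## References

1. Noé, F., Olsson, S., Köhler, J. & Wu, H. Boltzmann generators: sampling equilibrium states of many-body systems with deep learning. *Science* **365**, eaaw1147 (2019).
2. Cheng, M. et al. ATLAS: a foundation neural sampler for amorphous materials. arXiv:2607.19198 (2026).
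3. Schebek, M., Noé, F. & Rogal, J. Scalable Boltzmann generators for equilibrium sampling of large-scale materials. arXiv:2509.25486 (2025).
4. Brandão, F. G. S. L. & Kastoryano, M. J. Finite correlation length implies efficient preparation of quantum thermal states. *Commun. Math. Phys.* **365**, 1–16 (2019).
5. Hu, F., Liu, G., Zhang, Y. F. & Gao, X. Local diffusion models and phases of data distributions. arXiv:2508.06614 (2025).
6. Dereudre, D., Flimmel, D., Huesmann, M. & Leblé, T. (Non)-hyperuniformity of perturbed lattices. arXiv:2405.19881 (2024).
7. Klatt, M. A., Last, G., Lotz, L. & Yogeshwaran, D. Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples. arXiv:2506.05907 (2025).
8. Yau, H.-T. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* **22**, 63–80 (1991).
9. Dobrushin, R. L. & Tirozzi, B. The central limit theorem and the problem of equivalence of ensembles. *Commun. Math. Phys.* **54**, 173–192 (1977).
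10. Bobkov, S. G., Chistyakov, G. P. & Götze, F. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* **41**, 2479–2512 (2013).
11. Hansen, J.-P. & McDonald, I. R. *Theory of Simple Liquids*, 4th edn (Academic Press, 2013).
12. Dobrushin, R. L. & Shlosman, S. B. Completely analytical interactions: constructive description. *J. Stat. Phys.* **46**, 983–1014 (1987).
13. Jung, G., Biroli, G. & Berthier, L. Normalizing flows as an enhanced sampling method for atomistic supercooled liquids. *Mach. Learn. Sci. Technol.* **5**, 035053 (2024).
14. Ruelle, D. *Statistical Mechanics: Rigorous Results* (Benjamin, 1969).
15. Penrose, O. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications* (Benjamin, 1967).
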